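# A data-rate threshold for model collapse in auto-regressive attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tokens of a deep transformer tend to consensus, and this is often read as a loss of the ability to produce diverse outputs. We ask at what depth that loss occurs. We use the continuous-depth, attention-only, auto-regressive model on a sphere $\mathbb S^n$ of fixed dimension, with any number of heads and bounded time-varying query and key matrices. Prompts have length $\ell$, with $v$ choices at each position after a start token. When the value matrices are small random perturbations of the identity, any single prompt reaches consensus by depth $O(\log^2\ell)$ with high probability. The model as a whole lasts much longer. If each position has independent uniform embeddings and the start token may be repeated, then as $\ell,v\to\infty$ there is a sharp transition at $n\Lambda(T)=\ell\log v$, where $\Lambda(T)$ is the logarithmic gain of the value matrices up to depth $T$. Just before it the outputs fill the sphere at any fixed resolution, and after it every prompt is near consensus. The lower bound on the depth of collapse extends to all bounded value matrices that satisfy a positivity condition and a rank condition. It also holds for a single random vocabulary much larger than $\ell$, with $v/\ell$ in place of $v$.

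## 1. Introduction

Attention averages tokens, so stacking many attention layers tends to make them equal [2]. Geshkovski, Letrouit, Polyanskiy and Rigollet [3] studied this effect through a differential equation on the sphere in which time is depth. For auto-regressive attention with identity values, Karagodin, Polyanskiy and Rigollet [4] proved convergence to the first token from almost every initial condition. Rodríguez Abella, Silvestre and Tabuada [1] used control theory to treat several heads and depth-dependent weights. Random weights have since been analyzed in [5, 6, 7].

The concern behind [1] is *model collapse*: a deep enough transformer would be unable to generate diverse outputs. The experiments there observe consensus on randomly sampled prompts. Model collapse, however, is a statement about all prompts at once. If a token may start anywhere on the sphere, it never occurs, because the flow is invertible (see [9] for related surjectivity results). Actual prompts are written in a finite vocabulary. This leaves a quantitative question: how deep must a transformer be before no prompt of length $\ell$ escapes consensus?

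We answer it in the settings of Table 1. The depth $T$ of collapse is determined by
$$
n\,\Lambda(T)=\ell\log v .
$$
Here $\Lambda(T)$ is defined in Section 2.3, and equals $T$ when the value matrices add up to the identity. The query and key matrices do not enter. The right-hand side is the information in a prompt. The left-hand side is the information needed to hold one token near a repelling trajectory until time $T$. The relation thus has the form of the data-rate theorem of control theory [12, 13], with the prompt as the channel.

**Table 1.** Summary of the results. All allow several heads and bounded time-varying query and key matrices, and all hold with high probability for large parameters. The number $m$ counts the positions that follow an initial run of start tokens.

| Result | Value matrices | Embeddings | Depth | Conclusion |
|---|---|---|---|---|
| Theorem 3.1 | Positivity and rank conditions | Random table | $n\Lambda$ below $m\log v$, with $m\asymp\ell$ | Outputs fill the sphere |
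| Theorem 3.2 | Positivity condition | Random table | $n\Lambda$ above $m\log v$, with $m/\ell$ small | All such prompts collapse |
| Theorem 4.1 | Near identity, with noise | Arbitrary | $n\Lambda$ above $\ell\log v$ | All prompts collapse |
| Theorem 4.2 | Near identity, with noise | Arbitrary | $C\log^2\ell$ | A given prompt collapses |

### Contributions of the paper

The main contribution is Theorem 3.1. Consensus confines the useful initial positions of the last token to a set of volume about $e^{-n\Lambda(T)}$, far too small to be hit by one of $v$ embeddings. We show that the preceding tokens can be chosen so as to move this set onto an available embedding, and that essentially all of their information can be spent in this way. Theorem 3.2 shows that the constant is optimal for prompts that begin with a long run of start tokens.

Theorem 4.1 proves the matching bound for all prompts, near identity values. It needs random noise in the value matrices, of arbitrarily small fixed size. Theorem 4.2 shows that, in the same setting, individual prompts collapse at polylogarithmic depth. Sampling prompts therefore does not measure the depth of model collapse. Corollary 5.1 states the resulting transition.

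Some ingredients are known. The linear equation in Lemma 2.1 is a case of the Möbius structure of particles on a sphere driven by a common field [14]. Exponentially accurate approximation by subsets of random numbers goes back to Lueker [15]. Our second-moment argument follows the $L^2$ transversality method [16]. The token-by-token induction in Section 4 follows [1, 4].

### Notations and conventions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_y=I-yy^\top$. The dimension $n\ge1$ is fixed. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They never depend on the length of the prompt, the number of letters or the depth. Differential equations and inequalities hold for almost every time.

## 2. Dynamics of transformers

### 2.1. Continuous-time attention model

We use the auto-regressive model of [1], with its factor $1/\sqrt{n+1}$ absorbed into the value matrices. The tokens $y_1,\dots,y_\ell\in\mathbb S^n$ evolve by
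$$
\dot y_i=\Pi_{y_i}\sum_{\eta=1}^hU_\eta(t)\sum_{j\le i}\alpha^\eta_{ij}\,y_j,\qquad
\alpha^\eta_{ij}=\frac{\exp(y_i^\top P_\eta(t)y_j)}{\sum_{k\le i}\exp(y_i^\top P_\eta(t)y_k)} .\tag{1}
$$
The value matrices $U_\eta$ and the query–key matrices $P_\eta$ are measurable in $t$. Throughout, $M\ge1$ is a constant with $\|P_\eta(t)\|\le M$ and $\sum_\eta\|U_\eta(t)\|\le M$. In particular $\alpha^\eta_{ij}\le e^{2M}/i$.

### 2.2. Prompts and outputs

Fix a start token $u\in\mathbb S^n$ and alphabets $\mathcal A_2,\dots,\mathcal A_\ell\subset\mathbb S^n$, each with at most $v$ elements, called letters. A *prompt* is an initial condition in $\{u\}\times\mathcal A_2\times\dots\times\mathcal A_\ell$. Its *output* at depth $T$ is $y_\ell(T)$.

A prompt *has $m$ free positions* if its first $\ell-m$ tokens equal $u$. Those tokens then coincide with $y_1$ at all times. Every prompt has $\ell-1$ free positions.

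**Hypothesis 2.1.** Each $\mathcal A_i$ contains $u$ and $w$ random points. These $(\ell-1)w$ points are uniform on $\mathbb S^n$, independent of each other, and independent of the weights.

This covers two models.

- In the *table model*, the alphabets contain nothing else. Embeddings depend on the position, and $v=w+1$.
- In the *vocabulary model*, all positions share one alphabet, consisting of $u$ and $v-1$ independent uniform points. Dividing these points among the positions gives Hypothesis 2.1 with $w=\lfloor (v-1)/\ell\rfloor$.

### 2.3. Coordinates attached to the first token

Put $U=\sum_\eta U_\eta$ and
$$
\lambda=y_1^\top Uy_1,\qquad b=\Pi_{y_1}Uy_1=\dot y_1,\qquad \Omega=by_1^\top-y_1b^\top,\qquad \Lambda(T)=\int_0^T\lambda\,dt .
$$
These quantities are the same for all prompts. If $\dot x=Ux$ and $x(0)=u$, then $y_1=x/|x|$ and $\Lambda(T)=\log|x(T)|$. The rotations defined by $\dot O=\Omega O$, $O(0)=I$, satisfy $O(t)u=y_1(t)$.

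Let
$$
e_i=y_i-y_1,\qquad D_i=|e_i|,\qquad r_i=\sum_\eta U_\eta\sum_{j\le i}\alpha^\eta_{ij}e_j ,
$$
so that $\dot y_i=\Pi_{y_i}(Uy_1+r_i)$. Since $\langle e_i,y_i\rangle=-\langle e_i,y_1\rangle=D_i^2/2$, we obtain
$$
\dot D_i\le-\big(\lambda-\tfrac12\|U\|D_i\big)D_i+|r_i| .\tag{2}
$$
We also use the stereographic coordinate $Z_i=\Pi_{y_1}y_i/(1-\langle y_i,y_1\rangle)$. It vanishes at $-y_1$, is infinite at $y_1$, and satisfies
$$
y_i=\frac{2Z_i+(|Z_i|^2-1)y_1}{1+|Z_i|^2},\qquad D_i=\frac{2}{\sqrt{1+|Z_i|^2}} .
$$

**Lemma 2.1.** While $y_i\ne y_1$,
$$
\dot Z_i=(\lambda+\Omega)Z_i+b+J(Z_i)r_i,\tag{3}
$$
where $J(Z)f=\langle f,y_1\rangle Z+\frac12(1+|Z|^2)\Pi_{y_1}f-\langle f,Z\rangle Z$. Moreover, $\|J(Z)\|\le\frac12(1+|Z|^2)$ and $J(Z_i)e_i=-Z_i$.

*Proof.* Write $y_i=cy_1+p$ with $p\perp y_1$. In the frame that rotates with $O(t)$, the first token is at rest and token $i$ has velocity $\dot y_i-\Omega y_i$. In that frame,
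$$
\begin{aligned}
\dot c&=(1-c)\big(\lambda(1+c)+\langle b,p\rangle\big)+\langle r_i,y_1\rangle-c\langle r_i,y_i\rangle,\\
\dot p&=(1-c)b-\big(\lambda c+\langle b,p\rangle\big)p+\Pi_{y_1}r_i-\langle r_i,y_i\rangle p .
\end{aligned}\tag{4}
$$
Differentiating $p/(1-c)$ and using $1/(1-c)=\frac12(1+|Z_i|^2)$ gives $\lambda Z_i+b+J(Z_i)r_i$. Returning to the fixed frame adds $\Omega Z_i$.

The map $J(Z_i)$ is $\Pi_{y_i}$ followed by the differential of the stereographic projection, whose conformal factor is $\frac12(1+|Z_i|^2)$. This gives the norm bound and $J(Z_i)y_i=0$. Finally, $J(Z_i)y_1=Z_i$. ∎

## 3. Time-varying value matrices

In this section the weights are deterministic, and all vectors and matrices are expressed in the rotating frame. Thus $y_1\equiv u$, and we identify $u^\perp$ with $\mathbb R^n$. We write $\zeta$ for the stereographic coordinate in this frame, so that (3) reads
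$$
\dot\zeta=\lambda\zeta+b+J(\zeta)r_i .\tag{5}
$$

### 3.1. The repelling trajectory

If $\lambda\ge1/M$, then equation (5) with $r_i=0$ has a unique bounded solution,
$$
\zeta_*(t)=-\int_t^\infty e^{\Lambda(t)-\Lambda(s)}b(s)\,ds,\qquad |\zeta_*|\le M^2 .
$$
All other solutions leave it and converge to the first token. The $n\times n$ matrix
$$
A=\int_0^\infty e^{-2\Lambda(t)}J(\zeta_*(t))\,U(t)\big|_{u^\perp}\,dt
$$
will measure how a recent token displaces this trajectory.

**Hypothesis 3.1.** We have:

1. (Positivity) $\lambda(t)\ge1/M$ for all $t$.
2. (Rank) $A$ is invertible and $\|A^{-1}\|\le M$.

Both conditions involve only the sum $U$, so the individual heads may have low rank.

**Lemma 3.1.** Hypothesis 3.1 holds, after enlarging $M$ if necessary, in each of the following cases.

1. $\|U(t)-I\|\le1/4$ for all $t$. Here $M\ge12$ suffices.
2. $U$ is constant and invertible, and $u$ is an eigenvector with positive eigenvalue.

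*Proof.* In the first case $3/4\le\lambda\le5/4$ and $|b|\le1/4$, so $|\zeta_*|\le1/3$. For a unit vector $x\perp u$, put $f=Ux$. Then
$$
|2J(\zeta_*)f-x|\le|\Pi_uf-x|+|\zeta_*|^2|f|+2|\langle f,u\rangle||\zeta_*|\le\tfrac14+\tfrac5{36}+\tfrac16=\tfrac59 .
$$
Hence $\langle Ax,x\rangle\ge\frac29\int_0^\infty e^{-5t/2}dt=\frac4{45}$.

In the second case $b=\zeta_*=0$ and $A=B/(4\lambda)$, where $B=\Pi_uU|_{u^\perp}$. Since $\det U=\lambda\det B$, the matrix $A$ is invertible. ∎

### 3.2. Influence of the context

An earlier token also acts through the tokens that follow it. To account for this, put $B(t)=\Pi_uU(t)|_{u^\perp}$, $B_0=I$ and $B_q(t)=\int_0^tB(s)B_{q-1}(s)\,ds$. Define
$$
A_q=\int_0^\infty e^{-2\Lambda}J(\zeta_*)UB_q\,dt,\qquad \Gamma(s)=\sum_{q\ge0}A_q\frac{s^q}{q!} .
$$
Since $\|B_q(t)\|\le(Mt)^q/q!$, we have $\|A_q\|\le CM^{2q}$. Thus $\Gamma$ is entire, $\|\Gamma(s)\|\le Ce^{M^2|s|}$, and $\Gamma(0)=A$.

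**Lemma 3.2.** Assume Hypothesis 3.1 and let $0<\delta<1$. There is $c_1=c_1(n,M,\delta)>0$ such that, for $\ell\ge C(n,M,\delta)$, the least singular value of $\Gamma(\log(\ell/j))$ is at least $c_1$ for all but at most $\delta\ell$ integers $j\in[\delta\ell,\ell)$.

*Proof.* By Montel's theorem, $f=\det\Gamma$ belongs to a compact family of entire functions with $|f(0)|\ge M^{-n}$. Hence there is $c>0$ such that, for every member of the family, the set
$$
\{x\in[\delta/2,1]:|f(\log(1/x))|\le2c\}
$$
has measure at most $\delta$. Otherwise a limit of members would vanish on a set of positive measure.

If $\ell$ is large and $|f(\log(\ell/j))|\le c$, then by equicontinuity this set contains $[(j-1)/\ell,j/\ell]$. So there are at most $\delta\ell$ such $j$. For the others, the lower bound on $|\det\Gamma|$ and the upper bound on $\|\Gamma\|$ give the claim. ∎

Put $N=\ell-1$ and $L=4/\delta+2M^2$. An *admissible context of radius $\sigma$* is an initial condition for the first $N$ tokens of the form
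$$
y_j(0)=u\quad(j<\delta\ell),\qquad y_j(0)=\sqrt{1-|\xi_j|^2}\,u+\xi_j\quad(\delta\ell\le j\le N),
$$
with $\xi_j\in\mathbb R^n$ and $|\xi_j|\le\sigma$. Given the context, the last token follows a flow of diffeomorphisms of the sphere. Let $R(\xi,\zeta_T)$ be the initial coordinate from which it arrives at $\zeta_T$ at time $T$.

**Lemma 3.3.** Assume Hypothesis 3.1, and let $0<\delta<1$ and $\beta>0$. There are $\sigma>0$ and $C$, depending on $n,M,\delta,\beta$, with the following property. For $\ell,T\ge C$, every admissible context of radius $\sigma$, and $|\zeta_T|\le L$, we have $|R|\le L$ and
$$
\Big\|N\frac{\partial R}{\partial\xi_j}+\Gamma\Big(\log\frac\ell j\Big)\Big\|\le\beta\quad(\delta\ell\le j\le N),\qquad
\Big|\det\frac{\partial R}{\partial\zeta_T}\Big|\ge e^{-n(1+\delta)\Lambda(T)} .\tag{6}
$$

*Proof.* Within the proof, constants depend only on $n,M,\delta$.

*Step 1: the context stays near $u$.* Fix $p\ge4M^2e^{2M}$, assume $\delta\ell\ge p$, and put $\rho=2\sigma\delta^{-p}$. Take $\sigma$ so small that $\rho<M^{-2}$. The function $\Theta=\max_{j\le N}(\ell/j)^pD_j$ satisfies $\Theta(0)\le\rho$.

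The tokens with $j<\delta\ell$ have $D_j=0$. At a maximizing index $j\ge\delta\ell$,
$$
|r_j|\le\frac{Me^{2M}}{j}\sum_{k\le j}\Big(\frac kj\Big)^pD_j\le\frac{2Me^{2M}}{p}D_j\le\frac{D_j}{2M}.
$$
By (2), $\Theta$ is nonincreasing. Hence $D_j(t)\le\rho$ for all $j\le N$ and $t\ge0$.

*Step 2: the last token.* Put $\vartheta=\rho+1/\ell$, so that $|r_\ell|\le C\vartheta$. For small $\vartheta$, the field (5) points outward on $|\zeta|=L$. The backward solution from $\zeta_T$ therefore stays in that ball. Variation of constants gives
$$
|\zeta(t)-\zeta_*(t)|\le C\big(e^{-(T-t)/M}+\vartheta\big),\qquad 0\le t\le T.\tag{7}
$$

*Step 3: the variational equations.* For one head, the differential of $\bar y_i=\sum_k\alpha_{ik}y_k$ is
$$
d\bar y_i=\sum_k\alpha_{ik}\,dy_k+\sum_k\alpha_{ik}(y_k-\bar y_i)\big(dy_i^\top Py_k+y_i^\top P\,dy_k\big).\tag{8}
$$
For $k\le i\le N$ we have $\alpha_{ik}=(1+O(\rho))/i$ and $|y_k-\bar y_i|\le2\rho$. For $k\le N$ we have $\alpha_{\ell k}=(1+O(\vartheta))/N$ and $|y_k-\bar y_\ell|=O(\vartheta)$. Also $\alpha_{\ell\ell}=O(1/\ell)$.

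It follows that the derivative of the right-hand side of (5) in $\zeta$ is $\lambda I+O(\vartheta)$. Liouville's formula now proves the determinant bound in (6).

Vary $\xi_j$ in a unit direction, and write $e^{-\Lambda}\chi_k$ for the resulting variation of $\Pi_uy_k$. Let $\mathcal C$ be the averaging operator $(\mathcal C\chi)_k=\frac1k\sum_{l\le k}\chi_l$. By (4) and (8),
$$
\dot\chi_k=B(\mathcal C\chi)_k+O(\rho)\big(|\chi_k|+(\mathcal C|\chi|)_k\big).
$$
Let $\chi^0$ solve this equation without the error term, with the same initial value.

On sequences supported in $[\delta\ell,N]$, use the norm $\|\chi\|_*=\sum_k(\ell/k)^p|\chi_k|$. Since $\sum_{k\ge l}k^{-1}(l/k)^p\le1/l+1/p\le2/p$, the operator $B\mathcal C$ has norm at most $1/(2M)$. For small $\rho$, Grönwall's inequality gives
$$
\|\chi(t)\|_*+\|\chi^0(t)\|_*\le Ce^{t/M},\qquad \|\chi(t)-\chi^0(t)\|_*\le C\rho e^{t/M}.\tag{9}
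$$

The corresponding variation $\varphi$ of $\zeta$ satisfies $\varphi(T)=0$ and
$$
\dot\varphi=(\lambda I+O(\vartheta))\varphi+\frac{e^{-\Lambda}}N\Big(J(\zeta)U\sum_k\chi_k+O(\vartheta)\|\chi\|_*\Big).
$$
The propagator of the homogeneous equation from $t$ back to $0$ is $e^{-\Lambda(t)}\big(I+O(e^{C\vartheta t}-1)\big)$. Using (7), (9) and $e^{-2\Lambda}\le e^{-2t/M}$, we obtain
$$
N\varphi(0)=-\int_0^\infty e^{-2\Lambda}J(\zeta_*)U\sum_k\chi^0_k\,dt+O\big(\vartheta+e^{-T/(2M)}\big).\tag{10}
$$

*Step 4: evaluation.* We have $\chi^0(t)=\sum_qB_q(t)\mathcal C^q\chi^0(0)$. As a linear map of the chosen direction, the integral in (10) is therefore $\sum_qH_qA_q$, where
$$
H_q=\sum_{j\le k_1\le\dots\le k_q\le N}\frac1{k_1\cdots k_q},\qquad H_0=1 .
$$
Put $s=H_1=\log(\ell/j)+O(1/\ell)$. Then $H_q\ge s^q/q!$, and
$$
\sum_q\Big(H_q-\frac{s^q}{q!}\Big)M^{2q}=\prod_{k=j}^N\Big(1-\frac{M^2}k\Big)^{-1}-e^{M^2s}=O(1/\ell).
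$$
Thus $\sum_qH_qA_q=\Gamma(\log(\ell/j))+O(1/\ell)$. Taking $\sigma$ small and $\ell,T$ large completes the proof. ∎

### 3.3. Reachable outputs

**Theorem 3.1.** Assume Hypotheses 2.1 and 3.1. For each $0<\delta<1$ there is $C=C(n,M,\delta)$ with the following property. Let $\ell,w,T\ge C$, $m\le\ell-1$ and $0<\varepsilon\le1$, and let $z\in\mathbb S^n$ satisfy $|z-y_1(T)|\ge\delta$. If
$$
n\big(\Lambda(T)+\log(1/\varepsilon)\big)\le(m-\delta\ell)\log w,\tag{11}
$$
then, with probability at least $1-\exp(-w^{\delta/20})$, some prompt with $m$ free positions satisfies $|y_\ell(T)-z|\le\varepsilon$.

*Proof.* Rename $\delta/10$ as $\delta$. We may then assume (11) with $m-10\delta\ell$, and must bound the failure probability by $\exp(-w^{\delta/2})$. In particular $m>10\delta\ell$.

Take $c_1$ from Lemma 3.2. Fix $\beta\le\min(c_1/2,1/2)$, small in terms of $n$ and $M$, and take $\sigma$ from Lemma 3.3. Choose $0<\kappa\le\delta$ such that $\|\Gamma(\log(\ell/j))-A\|\le\beta$ for $(1-\kappa)\ell\le j\le\ell$.

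Split the random letters at every position into $\lfloor w^\delta\rfloor$ groups of at least $w^{1-\delta}/2$ letters. This gives $\lfloor w^\delta\rfloor$ independent trials. For large $w$, it suffices to show that one trial succeeds with probability at least $c(n,M,\delta)>0$.

*Step 1: two kinds of positions.* Put $K=\lfloor\kappa\ell/(4n)\rfloor$, and choose $n$ disjoint blocks of $2K$ positions in $[(1-\kappa)\ell,N]$. Let $f_1,\dots,f_n$ be an orthonormal basis of $\mathbb R^n$. A position in block $q$ is a *steering position* if one of its letters near $u$ has coordinate $\xi$ with $|\xi-\sigma f_q/2|\le\beta\sigma$.

A free position $j\in[\delta\ell,(1-\kappa)\ell)$ is a *coding position* if it is not exceptional in Lemma 3.2 and at least $w'=\lceil w^{1-2\delta}\rceil$ of its letters lie in the cap $|\xi|\le\sigma$ around $u$.

At any one position, the probability that the required letters are missing tends to zero as $w\to\infty$. By Markov's inequality, with probability at least $1/2$ each block has at least $K$ steering positions and there are at least $m-5\delta\ell$ coding positions.

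Condition on the letters in the blocks, and on which of the other letters at positions up to $N$ lie in the cap. Assume that the event just described holds. Keep $K$ steering positions per block, with one letter each. Keep the first $w'$ letters $\xi_{j,1},\dots,\xi_{j,w'}$ in the cap at each coding position $j$. These coding letters are conditionally independent and uniform on the cap.

Let $k\in\{1,\dots,K\}^n$, and let $a=(a_j)$ assign an index in $\{1,\dots,w'\}$ to each coding position. Define an admissible context $\xi(k,a)$ as follows:

- the first $k_q$ steering positions of block $q$ carry their letters;
- each coding position $j$ carries $\xi_{j,a_j}$;
- all remaining positions carry $u$.

There are at least $w^{m-7\delta\ell}$ choices of $a$.

*Step 2: a density bound.* Fix $\zeta_T$ with $|\zeta_T|\le L$, and abbreviate $R(k,a)=R(\xi(k,a),\zeta_T)$. By (6), replacing $u$ with a steering letter in block $q$ changes $NR$ by $-\frac\sigma2Af_q+O(\beta\sigma)$. The implicit constant depends only on $n$ and $M$. Passing from $k'$ to $k$ takes $|k-k'|_1$ such replacements or their reverses. For small $\beta$, it follows that
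$$
|R(k,a)-R(k',a)|\ge\frac{\sigma|k-k'|}{4MN}.\tag{12}
$$

Now fix a coding position $j$ and all letters except $\xi_{j,a_j}$. By (6), the derivative of $NR$ in this letter is within $c_1/2$ of a fixed matrix whose least singular value is at least $c_1$. The letter ranges over a convex set. Hence, for each $k$, the map $\xi_{j,a_j}\mapsto R(k,a)$ is injective, its image has diameter at most $C\sigma/N$, and the law of its value has density at most $CN^n$.

By (12), each point lies in at most $C$ of these $K^n$ images. Since $K\ge cN$, we conclude:
$$
\text{if $k$ is uniform and $\xi_{j,a_j}$ is random, then $R(k,a)$ has density at most } C_1 .\tag{13}
$$
The constant $C_1$ is uniform in $\zeta_T$, $j$, $a$ and the other letters.

*Step 3: the second moment.* Let $\mathcal B\subset\mathbb R^n$ be the ball of radius $\varepsilon/2$ around the coordinate of $z$. It lies in $\{|\zeta|\le L\}$. The inverse stereographic projection is $2$-Lipschitz, so the points of $\mathcal B$ represent outputs within $\varepsilon$ of $z$.

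Given the letters, let $F_a$ be the density of $R(\xi(k,a),\zeta_T)$ when $k$ is uniform and $\zeta_T$ is independently uniform in $\mathcal B$. Let $F$ be the average of the $F_a$.

If $a\ne a'$, choose $j$ with $a_j\ne a'_j$. The density $F_{a'}$ does not depend on $\xi_{j,a_j}$. By (13), the expectation of $F_a$ over this letter is at most $C_1$ almost everywhere. Thus
$$
\mathbb E\int F_aF_{a'}\le C_1 .
$$
For the diagonal terms, (6) and (11) give
$$
\int F_a^2\le\sup F_a\le C\varepsilon^{-n}e^{n(1+\delta)\Lambda(T)}\le Cw^{m-9\delta\ell}.
$$
The diagonal accounts for a fraction at most $w^{-(m-7\delta\ell)}$ of all pairs. Therefore $\mathbb E\int F^2\le C_2$.

With probability at least $1/2$ we have $\int F^2\le2C_2$. Since $\int F=1$, the Cauchy–Schwarz inequality shows that $\{F>0\}$ then has volume at least $1/(2C_2)$. This set lies in $\{|\zeta|\le L\}$ and is independent of the letters at position $\ell$. With probability at least $c$, it contains the coordinate of the first such letter. For that letter, some context $\xi(k,a)$ produces an output in $\mathcal B$. ∎

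**Remark 3.1 (Closest results available in the literature).** Control of language models through prompts is formulated in [10, 11], and [11] bounds the reachable set of an attention layer. The results of [9] concern continuous inputs. We know of no earlier reachability result for finite alphabets at depths proportional to the prompt length.

**Remark 3.2 (The exceptional point moves).** For identity values, $R(0,0)=0$. Displace a single context token at a position that is not exceptional in Lemma 3.2. By (6), $R(\xi,0)$ stays away from zero as $T\to\infty$. Any limit point is an initial position different from $-u$ whose trajectory remains in $|\zeta|\le L$. So the set $\{y_j\neq-y_1\text{ for all }j\}$, given as a domain of attraction in [1, Theorem 5.1], contains points that do not converge. This does not contradict convergence from almost every initial condition.

### 3.4. Optimality of the constant

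**Theorem 3.2.** Consider the table model and assume $\lambda\ge1/M$. For each $0<\delta<1$ there are $\kappa_0>0$ and $C$, depending on $n,M,\delta$, with the following property. Suppose that $1\le m\le\kappa_0\ell$ and
$$
n\Lambda(T)\ge(1+\delta)\,m\log v .
$$
Then, with probability at least $1-Cv^{-\delta m/2}$, every prompt with $m$ free positions satisfies $D_i(t)\le\delta$ for all $i$ and all $t\ge T$.

*Proof.* A token at a free position $i$ gives total attention $O(\kappa_0)$ to the free positions. Thus $r_i=O(\kappa_0)$. By (8), its derivative in $y_i$ is also $O(\kappa_0)$. For small $\kappa_0$, the field (5) points outward on $|\zeta|=L$ and has divergence at least $n(1-\delta/4)\lambda$ inside.

If $D_i(t)>\delta$ for some $t\ge T$, then $|\zeta(t)|\le L$, and so $|\zeta|\le L$ throughout $[0,T]$. Given the preceding letters, the initial positions with this property have measure at most $Ce^{-n(1-\delta/4)\Lambda(T)}$, and $u$ is not among them.

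Over all free positions, there are at most $v^m$ pairs consisting of a prefix and a random next letter. In each pair the letter is independent of the prefix. A union bound finishes the proof, since $(1-\delta/4)(1+\delta)\ge1+\delta/2$. ∎

## 4. Randomly perturbed identity value matrices

We now treat all prompts. The volume argument above no longer applies, because a general context may compress a token before carrying it to the repelling trajectory. Noise in the weights removes this difficulty.

**Hypothesis 4.1.** The matrices $P_\eta$ are deterministic, and
$$
U_\eta(t)=\tfrac1h\big(I+S_\eta(t)+G_{\lfloor t\rfloor}\big),
$$
where:

1. $S_\eta$ is deterministic, with $\|S_\eta(t)\|\le\epsilon_0/2$.
2. $G_0,G_1,\dots$ are independent and uniform on the Frobenius ball of radius $\varsigma$, for some $0<\varsigma\le\epsilon_0/2$.

The constant $\epsilon_0=\epsilon_0(n,M)\le1/4$ is fixed below. The noise level $\varsigma$ may be arbitrarily small. Other positive multiples of the identity are obtained by rescaling time. We write $\mathcal F_k$ for the $\sigma$-algebra generated by $G_0,\dots,G_{k-1}$.

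### 4.1. Dynamics away from the antipode

Choose $\rho_0\le1$ small in terms of $M$, and let $\epsilon_0$ be small. If $D_j\le\rho_0$ for all $j\le i$, then $\alpha^\eta_{ij}\le e^{2M\rho_0}/i$. For $i\ge2$, inequality (2) then gives
$$
\dot D_i\le-\tfrac14D_i+\frac2i\sum_{j<i}D_j .\tag{14}
$$
Put $\omega_j=(j/\ell)^{15}$. Since $\frac2i\sum_{j<i}\omega_j\le\omega_i/8$, the quantity $\max_{j\le i}D_j/\omega_j$ decays at least at rate $1/8$ while the first $i$ tokens are within $\rho_0$ of $y_1$.

Given $0<\rho<\rho_0$, call the first $i$ tokens *captured* if $D_j\le\rho\omega_j$ for all $j\le i$. Captured tokens remain captured, for every realization of the noise.

For $i\ge2$, put $\bar a=\frac1h\sum_\eta\alpha^\eta_{ii}$ and $\mu=1/(2+2e^{2M})$. Then $1-\bar a\ge2\mu$. Lemma 2.1 gives, for $Z=Z_i$,
$$
\dot Z=(\lambda-\bar a+\Omega)Z+b+J(Z)\Big[\sum_\eta\alpha^\eta_{ii}\big(U_\eta-\tfrac1hI\big)e_i+\sum_\eta U_\eta\sum_{j<i}\alpha^\eta_{ij}e_j\Big].\tag{15}
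$$
Let $z_0=z_0(n,M)\le1$ be the small constant chosen in Lemma 4.2 below, and put $s_i=\max_\eta\sum_{j<i}\alpha^\eta_{ij}D_j$.

**Lemma 4.1.** There are $\epsilon_0,s_0\in(0,z_0]$ and $C$, depending on $n$ and $M$, with the following property. If $|Z_i(t_0)|\ge z_0/2$ and $s_i(t)\le s_0$ for all $t\ge t_0$, then $D_i(t)\le\rho_0$ for all $t\ge t_0+C$.

*Proof.* The matrix $\Omega$ is skew-symmetric. Equation (15) and the bound on $J$ therefore give
$$
\frac{d}{dt}|Z|\ge(2\mu-\epsilon_0)|Z|-\epsilon_0-\epsilon_0(1+|Z|)-(1+|Z|^2)s_0 .
$$
For small $\epsilon_0$ and $s_0$, this is at least $\mu|Z|$ on $z_0/2\le|Z|\le2/\rho_0$. So the token enters the region $|Z|\ge2/\rho_0$ in bounded time and never leaves it. ∎

### 4.2. Time spent near the antipode

From now on $\rho<\min(\rho_0,s_0)$.

**Lemma 4.2.** Assume Hypothesis 4.1. Suppose that the first $i-1$ tokens are captured at a finite integer stopping time $\tau$. Let $X$ be the increase of $\Lambda$ from $\tau$ until the time $\inf\{t\ge\tau:|Z_i(t)|>z_0\}$. Then, for $x\ge0$,
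$$
\mathbb P(X\ge x\mid\mathcal F_\tau)\le C_\varsigma\,e^{-n\kappa_ix},\qquad \kappa_i=\max\{\mu/2,\ 1-C/i-C\rho\}.
$$
Here $C$ depends on $n$ and $M$, and $C_\varsigma$ also depends on $\varsigma$.

The same bound, with $\mu/2$ in place of $\kappa_i$, holds for a solution of the unforced equation $\dot Z=(\lambda+\Omega)Z+b$ with an $\mathcal F_\tau$-measurable initial value orthogonal to $y_1(\tau)$.

*Proof.* Shift time so that $\tau=0$. Compare two realizations of the noise that differ only by
$$
G_0-G_0'=g\,y_1(0)^\top,\qquad g\perp y_1(0).
$$
Primes refer to the second realization. Suppose that $|Z|,|Z'|\le z_0$ on $[0,t_1]$, with $t_1\ge1$. We show that $|g|$ must be exponentially small in $t_1$.

Let $\mathbf 1$ be the indicator of $[0,1)$. In Steps 1 and 2 we use only $\epsilon_0,\rho\le z_0\le1$ to bound error terms, so constants depend on $n$ and $M$ but not on $z_0$.

*Step 1: the captured tokens.* Put $\Delta_1=|y_1-y_1'|$ and $\Delta_e=\max_{j<i}|e_j-e_j'|$. We have $b=\Pi_{y_1}(U-I)y_1$, and $|y_1(t)-y_1(0)|\le\epsilon_0$ on $[0,1]$. Hence
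$$
b-b'=\mathbf 1g+O(z_0)(\Delta_1+\mathbf 1|g|),\qquad |\lambda-\lambda'|+\|\Omega-\Omega'\|\le C(z_0\Delta_1+\mathbf 1|g|).\tag{16}
$$
For $j<i$, write
$$
\dot e_j=-e_j+\Pi_{y_j}\frac1h\sum_{\eta,k}\alpha^\eta_{jk}e_k+Q_j,
$$
where
$$
Q_j=(1-\lambda)e_j+\big(\tfrac12|e_j|^2-\langle e_j,(U-I)y_1\rangle\big)y_j+\Pi_{y_j}\sum_{\eta,k}\alpha^\eta_{jk}\big(U_\eta-\tfrac1hI\big)e_k .
$$
The softmax satisfies $\sum_k|\alpha^\eta_{jk}-(\alpha^{\eta}_{jk})'|\le C(\Delta_1+\Delta_e)$. So the middle term in $\dot e_j$ differs between the two realizations by at most $\Delta_e+C\rho(\Delta_1+\Delta_e)$. Also $|Q_j-Q_j'|\le Cz_0(\Delta_1+\Delta_e+\mathbf 1|g|)$. Therefore
$$
\dot\Delta_1\le Cz_0\Delta_1+C\mathbf 1|g|,\qquad \dot\Delta_e\le Cz_0(\Delta_1+\Delta_e+\mathbf 1|g|).
$$
Both quantities vanish at time zero. Grönwall's inequality gives $\Delta_1+\Delta_e\le C|g|e^{Cz_0t}$. Integrating the second inequality once more, we obtain for small $z_0$
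$$
z_0\Delta_1+\Delta_e\le Cz_0|g|e^{\mu t/2}.\tag{17}
$$

*Step 2: token $i$.* Put $W=Z-Z'$ and subtract the two copies of (15). We use
$$
|y_i-y_i'|\le C(|W|+\Delta_1),\qquad |\alpha^\eta_{ij}-(\alpha^{\eta}_{ij})'|\le\frac Ci(|W|+\Delta_1+\Delta_e),
$$
and the fact that the bracket in (15) has size $O(z_0/i+\rho)$.

Since $y_i=-y_1+O(z_0)$, the change in $G_0$ contributes $\mathbf 1(-2\bar ag+O(z_0)|g|)$ directly to that bracket. On $[0,1]$ we also have $J(Z)g=g/2+O(z_0)|g|$. Together with (16) and (17), these estimates give
$$
\dot W=(\lambda-\bar a+\Omega)W+\mathbf 1(1-\bar a)g+O(z_0/i+\rho)|W|+O\big(z_0|g|e^{\mu t/2}\big).\tag{18}
$$

On $[0,1]$ we have $|W|\le C|g|$, $\|\Omega\|\le Cz_0$, $\lambda-\bar a>0$ and $1-\bar a\ge2\mu$. Taking the inner product of (18) with $g$ shows that $|W(1)|\ge\mu|g|$ if $z_0$ is small.

For $t\ge1$,
$$
\frac d{dt}|W|\ge\lambda_i|W|-Cz_0|g|e^{\mu t/2},\qquad \lambda_i=\lambda-\bar a-C(z_0/i+\rho).
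$$
For small $z_0$ we have $\lambda_i\ge\mu$. Since $\bar a\le e^{2M}/i$, we also have $\lambda_i\ge\kappa_i\lambda$. Integrating, and reducing $z_0$ one last time,
$$
2z_0\ge|W(t_1)|\ge\frac\mu2|g|\exp\int_1^{t_1}\lambda_i\,dt .
$$
Thus $|g|\le Ce^{-\kappa_i\Lambda(t_1)}$.

*Step 3: the probability.* We may assume $x\ge2$. Suppose that $X\ge x$ in both realizations. Let $t_1\ge1$ be the first time at which one of the two functions $\Lambda$ reaches $x$, and call that realization the unprimed one. Step 2 gives $|g|\le Ce^{-\kappa_ix}$.

Fix $G_1,G_2,\dots$. The set of $G_0$ with $X\ge x$ meets every translate of the $n$-dimensional space $\{g\,y_1(0)^\top:g\perp y_1(0)\}$ in a set of diameter at most $Ce^{-\kappa_ix}$. Fubini's theorem proves the bound. For the unforced equation, omit $\bar a$ and the bracket in (15). ∎

### 4.3. Collapse of all prompts

**Theorem 4.1.** Assume Hypothesis 4.1. For each $0<\delta<1$ there is $C=C(n,M,\varsigma,\delta)$ with the following property. Let $\ell\ge C$, and fix any alphabets with at most $v$ letters each. With probability at least $1-2e^{-\ell}$, whenever
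$$
n\Lambda(T)\ge(1+\delta)\,\ell\log v+C\ell,
$$
every prompt satisfies $\max_iD_i(t)\le\delta e^{-(t-T)/8}$ for all $t\ge T$.

*Proof.* Put $\theta=\delta/8$. Choose $\rho\le\delta$ and $i_0$ so that $\kappa_i\ge1-\theta$ for $i>i_0$.

Fix a prompt. Let $\tau_i$ be the first integer time at which its first $i$ tokens are captured, so that $\tau_1=0$. Let $X_i$ be the variable of Lemma 4.2 for token $i$ and the time $\tau_{i-1}$.

Once token $i$ leaves $|Z|\le z_0$, Lemma 4.1 brings it within $\rho_0$ of $y_1$ in bounded time. From then on, (14) gives $\dot D_i\le-D_i/4+\rho\omega_i/8$. The token is therefore captured after a further time $C(1+\log(\ell/i))$. By induction, each $\tau_i$ is almost surely finite, and $X_i$ is $\mathcal F_{\tau_i}$-measurable. Since $\sum_i\log(\ell/i)\le\ell$,
$$
\Lambda(\tau_\ell)\le\sum_{i=2}^\ell X_i+C\ell .\tag{19}
$$

For $i>i_0$, Lemma 4.2 gives $\mathbb E[e^{n(1-2\theta)X_i}\mid\mathcal F_{\tau_{i-1}}]\le C$. Hence
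$$
\mathbb P\Big(n\sum_{i>i_0}X_i\ge x\Big)\le C^\ell e^{-(1-2\theta)x}.
$$
There are at most $v^\ell$ prompts. Except with probability $e^{-\ell}$, all of them satisfy
$$
n\sum_{i>i_0}X_i\le\frac{\ell\log v}{1-2\theta}+C\ell .
$$

The variables with $i\le i_0$ depend on the prompt only through its first $i_0$ letters. Apply Lemma 4.2 with the exponent $\mu/2$ and take a union bound over these prefixes. Except with probability $e^{-\ell}$, all prompts satisfy $\sum_{i\le i_0}X_i\le C(\log v+\ell)$.

For large $\ell$, inequality (19) now gives $n\Lambda(\tau_\ell)\le(1+\delta)\ell\log v+C\ell$ for every prompt. Thus $\tau_\ell\le T$, and the decay following (14) completes the proof. ∎

### 4.4. Collapse of a single prompt

**Theorem 4.2.** Assume Hypothesis 4.1. There is $C=C(n,M,\varsigma)$ with the following property. Let $\ell\ge2$ and $T=C\log^2\ell$. For each fixed initial condition, with probability at least $1-1/\ell$,
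$$
\max_iD_i(t)\le e^{-(t-T)/8}\qquad\text{for all }t\ge T .
$$

*Proof.* By Lemma 4.2, we can fix an integer $t_0$ such that an unforced solution stays in $|Z|\le z_0$ for a time $t_0$ with conditional probability at most $1/2$. Then choose $\rho$ and $\kappa$ small.

Suppose that the first $i\ge1/\kappa$ tokens are captured, and let $i<k\le\min(\ell,(1+\kappa)i)$. At all later times, $|r_k|$ and $s_k$ are at most $C(\rho+\kappa)$.

Consider an interval of length $t_0$ that starts at an integer time. Suppose that $|Z_k|\le z_0/2$ throughout it. By (3) and Grönwall's inequality, the unforced solution with the same initial value then stays in $|Z|\le z_0$. This has conditional probability at most $1/2$. Hence token $k$ leaves $|Z|\le z_0/2$ within time $C\log\ell$, except with probability $\ell^{-2}$.

By Lemma 4.1, all these tokens then come within $\rho_0$ of $y_1$ and stay there. By the decay following (14), they are captured after a further time $C\log\ell$. The number of captured tokens has then reached $\ell$ or grown by a factor of at least $1+\kappa/2$, so $O(\log\ell)$ stages suffice.

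The first $\lceil1/\kappa\rceil$ tokens are handled one at a time, as in Theorem 4.1. Each takes time $C\log\ell$, except with probability $\ell^{-2}$. A union bound over the tokens completes the proof. ∎

**Remark 4.1 (Closest results available in the literature).** A noisy identity value matrix appears in [5], where the two-token case is analyzed. Synchronization estimates for unmasked attention with random layers are proved in [6, 7]. These results fix the initial configuration before the weights are drawn. Restrictions on the weights cannot be avoided altogether in Theorem 4.1. With identity values and no noise, the prompt $(u,\dots,u,-u)$ never collapses, and other value matrices can hold tokens apart in stable clusters [8].

## 5. The threshold

**Corollary 5.1.** Assume Hypothesis 4.1 and consider the table model. Fix $n,M,\varsigma$ and $\delta,\varepsilon\in(0,1)$, and define $T_-$ and $T_+$ by
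$$
n\Lambda(T_\pm)=(1\pm\delta)\,\ell\log v .
$$
As $\min(\ell,v)\to\infty$, both of the following hold with probability tending to one.

1. Every point of $\mathbb S^n$ is within $\varepsilon$ of the output of some prompt at depth $T_-$.
2. At every depth $t\ge T_+$, every token of every prompt is within $\varepsilon$ of $y_1(t)$.

The same holds in the vocabulary model if, in addition, $\log v/\log\ell\to\infty$.

*Proof.* Condition on the weights. By Lemma 3.1, Hypothesis 3.1 holds with the constant $\max(M,12)$. Choose an $\varepsilon/2$-net of the sphere, of size bounded in terms of $n$ and $\varepsilon$, whose points are at distance at least $\varepsilon/4$ from $y_1(T_-)$.

Apply Theorem 3.1 to each point of the net, with $m=\ell-1$, accuracy $\varepsilon/2$ and parameter $\min(\delta/2,\varepsilon/4)$. In both models $\log w/\log v\to1$, so (11) eventually holds. A union bound proves the first statement. The second follows from Theorem 4.1 with parameter $\min(\delta/2,\varepsilon)$, after conditioning on the alphabets. ∎

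In the vocabulary model with $v\asymp\ell^a$ and $a>1$, the same proof places the transition between $n\Lambda=(1-1/a)\ell\log v$ and $n\Lambda=\ell\log v$, up to factors $1\pm\delta$.

**Remark 5.1 (Scope).** As in the theory of [1], the model has no feed-forward layers. The number of letters must be large in terms of the dimension, and the prompts of Theorem 3.1 are shown to exist but are not constructed efficiently. We have not determined the depth of collapse for a fixed shared vocabulary as $\ell\to\infty$. We also do not know whether the noise in Theorem 4.1 can be removed when the alphabets are random.
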